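# Global Stability of dCVOC for All PLL Gains Under an Impedance Sector Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known global stability guarantee for dispatchable current source virtual oscillator control (dCVOC) requires a sufficiently small PLL integral gain. We ask whether the controller needs this restriction or only its proof does. We use the original model: one converter with ideal current tracking and constant set-points, connected to a stiff source through a quasi-static line. The answer depends on the angle of the rotated difference between the set-point impedance and the line impedance. If its magnitude is at most arctan(1/2) ≈ 26.6°, dCVOC is globally asymptotically stable for all positive gains, every nonzero grid voltage and every current limit. If it lies strictly between 45° and 90°, an unsaturated equilibrium is unstable above an explicit gain. Global stability for all gains remains open between 26.6° and 45°. At the rated unity-power-factor set-point, one fixed power rotation angle gives global stability for all gains on every resistive-inductive grid with short circuit ratio at least 1.25.

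## I. Introduction

Grid-following (GFL) converters synchronize through a phase-locked loop (PLL). In a grid with a low short circuit ratio (SCR), the injected current moves the voltage that the PLL is tracking. The PLL gains then decide whether the converter recovers from a fault, oscillates, or keeps slipping poles [2].

Few results guarantee recovery from arbitrary states. When the grid impedance is neglected, the conventional PLL is almost globally stable for all positive gains [4], [5]. When it is included, energy functions give estimates of a region of attraction [6], [7]. The adaptive PLL of [8] is almost globally stable even with line and filter dynamics, but it assumes a known impedance and persistent excitation.

Zhuang et al. [1] recently introduced dCVOC as the dual of dispatchable virtual oscillator control [3]. Their Propositions III.1 and III.2 state global asymptotic stability when the gain ratio $\epsilon=k_{\rm plli}/k_p^2$ is below a constant $\epsilon_s$. That constant comes from singular perturbation theory and is not computed, so the statement certifies no particular tuning. This raises the question studied here: *on which grids does dCVOC need a slow integrator at all?*

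**Table I. The comparison of global synchronization results**

| Controller | Grid impedance | Further restriction | Guarantee |
|---|---|---|---|
| PLL [4], [5] | neglected | none on the gains | almost global |
| Adaptive PLL [8] | known | persistent excitation | almost global |
| dCVOC [1] | in a half-plane | $\epsilon$ below an unspecified bound | global |
| dCVOC, this work | in a sector of opening 53.1° | none on the gains | global |

Our contributions concern the unmodified controller and the model of [1]. We prove that no gain restriction is needed in a sector of grid impedances, with or without current saturation. We show that the opening of this sector cannot be increased beyond 90°. We then give choices of the power rotation angle that place whole families of grids inside the sector.

The proof does not use time-scale separation or the stability results of [1]. Its main step shows that successive pole slips in the direction favored by the grid occur at strictly decreasing current magnitudes.

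## II. The Closed-Loop Model of dCVOC

### A. The Controller and the Grid

The control law of [1] sets the current angle $\theta_i$ and magnitude $i$ by

$$
\dot\theta_i=\omega_0+k_p(q_\varphi-q_\varphi^{\rm ref})+k_{\rm plli}\!\int\! i\,(q_\varphi-q_\varphi^{\rm ref})\,dt,\qquad \frac{\dot i}{i}=k_p(p_\varphi-p_\varphi^{\rm ref}). \tag{1}
$$

Here $\varphi$ is the power rotation angle, and

$$
p_\varphi+{\rm j}q_\varphi=e^{{\rm j}(\pi/2-\varphi)}\frac{p+{\rm j}q}{i^2},\qquad p_\varphi^{\rm ref}+{\rm j}q_\varphi^{\rm ref}=e^{{\rm j}(\pi/2-\varphi)}z_{\rm ref},\qquad z_{\rm ref}=\frac{p_{\rm ref}+{\rm j}q_{\rm ref}}{i_{\rm ref}^2}.
$$

The current limiter sets $\dot i=0$ when $i=i_{\max}$ and (1) asks for an increase. We allow $i_{\max}=\infty$.

In the frame of the grid voltage, the terminal voltage is $u_g+z_g\vec i$, where $z_g=R_g+{\rm j}L_g$. The set-points, the grid voltage $u_g>0$ and the grid frequency $\omega_g$ are constant.

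### B. From dCVOC to a Normalized System

Define real numbers $\alpha$ and $\beta$ by

$$
\alpha(1-{\rm j}\beta)=e^{{\rm j}(\pi/2-\varphi)}(z_{\rm ref}-z_g). \tag{2}
$$

We assume $\alpha>0$ throughout, as in the appendix of [1]. For $\varphi=\pi/2$ this reads $p_{\rm ref}>i_{\rm ref}^2R_g$.

Let $k_p\omega_\Delta$ be the integral term of (1) plus $\omega_0-\omega_g$. Measure time in units of $1/(k_p\alpha)$ and set

$$
x=re^{{\rm j}\theta}=\frac{\alpha}{u_g}e^{-{\rm j}(\pi/2-\varphi)}\vec i,\qquad \omega=\beta+\frac{\omega_\Delta}{\alpha},\qquad \mu=\frac{\epsilon u_g}{\alpha^2},\qquad \bar r=\frac{\alpha i_{\max}}{u_g}.
$$

With $c=\cos\theta$, $s=\sin\theta$, $f=c-r$ and $e=\beta r-s$, the closed loop becomes

$$
\dot r=g,\qquad \dot\theta=\omega-\frac sr,\qquad \dot\omega=\mu e, \tag{3}
$$

where $g=0$ if $r=\bar r$ and $f>0$, and $g=f$ otherwise. Its unique equilibrium is

$$
r_s=\min\{(1+\beta^2)^{-1/2},\bar r\},\qquad \theta_s=\arcsin(\beta r_s),\qquad \omega_s=\beta. \tag{4}
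$$

**Solutions:** A solution is a locally absolutely continuous curve $(x,\omega)$ with $|x|\le\bar r$ that satisfies (3) almost everywhere. Near $x=0$ we have $\dot x=1+({\rm j}\omega-1)x$, so the zeros of $x$ are isolated.

The solutions do not change if we allow any $s\in[-1,1]$ at $x=0$, and any $g\in[0,f]$ when $r=\bar r$ and $f>0$. The resulting differential inclusion is upper semicontinuous with compact convex values. Hence solutions exist from every initial state, and locally uniform limits of solutions are solutions [11]. Our statements apply to every solution.

## III. The Stability Analysis of dCVOC for Arbitrary Gains

### A. Global Stability Inside the Sector

**Proposition III.1 (Global stability for all gains).** *Assume that*

$$
\alpha>0,\qquad |\beta|\le\tfrac12. \tag{5}
$$

*Then, for all $k_p,k_{\rm plli},u_g>0$ and all $i_{\max}\in(0,\infty]$, the equilibrium (4) of (3) is globally asymptotically stable.*

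The proof is in the Appendix. Condition (5) involves neither the gains nor the depth of a voltage sag, and the equilibrium may lie on the current limit.

The freedom of the current to collapse during a pole slip is essential. Let $\beta>0$, and replace the magnitude law by any law that keeps $r$ in a compact subset of $(0,\infty)$. Then

$$
\frac{d}{dt}\Big(\omega-\frac{\mu c}{\omega}\Big)=\mu\beta r+O(1/\omega)\qquad\text{as }\omega\to\infty.
$$

So, for every gain, the frequency runs away from sufficiently large initial values. For constant $r$ this is the classical loss of lock of a PLL under a frequency ramp [10].

### B. The Loss of Stability Outside a Wider Sector

**Proposition III.2 (Critical gain).** *Let $\alpha>0$ and $r_s<\bar r$. If $|\beta|\le1$, the equilibrium is locally exponentially stable for all positive gains. If $|\beta|>1$, it is locally exponentially stable for $\epsilon<\epsilon_H$ and unstable for $\epsilon>\epsilon_H$, where*

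$$
\epsilon_H=\frac{2\alpha^2(1+\beta^2)^{3/2}}{u_g(\beta^2-1)}. \tag{6}
$$

*Proof.* At the equilibrium, $c=r_s$ and $s=\beta r_s$. The Jacobian of (3) has the characteristic polynomial

$$
\lambda^3+2\lambda^2+(1+\beta^2+\mu r_s)\lambda+\mu r_s(1+\beta^2).
$$

By the Routh criterion, it is Hurwitz if $\mu r_s(\beta^2-1)<2(1+\beta^2)$. It has two roots in the open right half-plane under the opposite strict inequality. ∎

Thus the largest constant that could replace $1/2$ in (5) lies between $1/2$ and $1$. We do not determine it.

### C. The Choice of the Power Rotation Angle

The angle $\varphi$ rotates the sector (5) without changing the unsaturated steady-state current.

**Corollary III.3 (One angle for many grids).** *In each of the following cases, the equilibrium is globally asymptotically stable for all positive gains, grid voltages and current limits.*

1. *The difference $z_{\rm ref}-z_g$ is nonzero, its argument is within $\arctan(1/2)$ of an angle $\chi$, and $\varphi=\pi/2+\chi$.*
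2. *We have $z_{\rm ref}=1$, $\varphi=\arctan2$, $0\le R_g<1$, $L_g\ge0$ and $4R_g+3L_g\le4$. This includes all resistive-inductive grids with ${\rm SCR}=1/|z_g|\ge1.25$.*
3. *The set-point $z_{\rm ref}\ne0$ has any power factor, $\varphi=\pi/2+\arg z_{\rm ref}$, and $|z_g|\le|z_{\rm ref}|/\sqrt5$.*

*Proof.* Item 1 restates (5). In item 2, the argument of $1-z_g$ lies between $-\arctan(4/3)=-2\arctan(1/2)$ and $0$. The SCR statement follows from $4R_g+3L_g\le5|z_g|$. Item 3 follows from $\arcsin(1/\sqrt5)=\arctan(1/2)$. ∎

## IV. Case Studies

We evaluate the conditions on the two test grids of [1]. The values below come from (2) and (6), without simulation.

**Table II. The value of $\beta$ for $z_{\rm ref}=1$**

| Grid | $\varphi=\pi/2$ | $\varphi=\arctan2$ |
|---|---|---|
| Case 1: $z_g=0.05+0.65{\rm j}$ | 0.68 | 0.14 |
| Case 2: $z_g=0.20+0.25{\rm j}$ | 0.31 | −0.16 |

Without rotation, Proposition III.1 covers Case 2, while Case 1 lies in the open range. The single angle $\varphi=\arctan2$ covers both.

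Reactive set-points, as used during faults, can require a small gain. Take Case 2 with $\varphi=\pi/2$, $u_g=0.5$, $i_{\max}\ge1$, $i_{\rm ref}=1$, $p_{\rm ref}=0.21$ and $q_{\rm ref}=\sqrt{1-0.21^2}$. Then $\alpha=0.01>0$, but $\epsilon_H\approx0.029$. The ratio $\epsilon=0.05$ used in the simulations of [1] is therefore unstable at this set-point. With the rotation in item 3 of Corollary III.3, the same operating point is globally stable for every gain.

## V. Conclusion

This paper examined the small-gain hypothesis of dCVOC for a single converter with constant set-points and $\alpha>0$. There are three findings.

1. For $|\beta|\le1/2$, the hypothesis can be removed entirely, including under current saturation.
2. For $|\beta|>1$, it cannot be removed: an unsaturated equilibrium requires $\epsilon\le\epsilon_H$.
3. At the rated unity-power-factor set-point, a fixed rotation places all resistive-inductive grids with SCR at least 1.25 in the first class.

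Global stability for all gains remains open for $1/2<|\beta|\le1$. The model neglects line transients and the inner current loop, which impose their own bandwidth limits.

## Appendix: Proof of Proposition III.1

By the symmetry $(\theta,\omega,\beta)\mapsto-(\theta,\omega,\beta)$, we may assume $0\le\beta\le1/2$. Write

$$
w=\omega r,\qquad v=w-s=r\dot\theta,\qquad m=-c,\qquad \eta=-e,\qquad a_\pm=\max(\pm a,0).
$$

Call a solution *entire* if it is defined and bounded on all of $\mathbb R$. An entire solution has $r\le1$, because $\dot r\le1-r$ for $r>1$.

We show that all solutions are bounded and that the equilibrium is the only entire solution. Differential inequalities hold almost everywhere.

### A. Boundedness

**Lemma 1.** *Every solution is bounded for $t\ge0$.*

*Proof.* We have $r\le\max\{r(0),1\}$, so $|\dot\omega|\le C$ for some constant $C$. Put $E=1+({\rm j}\omega-1)x=(f+{\rm j}v)e^{{\rm j}\theta}$. Then

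$$
\tfrac12\tfrac{d}{dt}|E|^2=-|E|^2-(f-g)(\omega v-f)+\dot\omega rv.
$$

The factor $f-g\ge0$ vanishes unless $r=\bar r$. There $\omega v-f=\bar r(1+\omega^2)-\omega s-c$ is positive for large $|\omega|$.

Also $1-|E|\le r|1-{\rm j}\omega|\le1+|E|$ and $e=v-r(\omega-\beta)$. Hence there is an $M$ such that, for $|\omega|\ge M$,

$$
\tfrac d{dt}|E|\le-\tfrac12|E|+\tfrac16,\qquad \tfrac d{dt}|\omega-\beta|\le\tfrac\mu2(3|E|-1).
$$

So $|\omega-\beta|+3\mu|E|$ is nonincreasing for $|\omega|\ge M$. It is bounded for $|\omega|\le M$. ∎

### B. An Energy Function Between Pole Slips

In parts B and C, assume $\beta>0$ and $r\le1$. Put $\theta_0(r)=\arcsin(\beta r)$. Cut the current plane along the arc $\{e=0,\ c<0\}$ and choose

$$
\theta\in(-\pi-\theta_0,\ \pi-\theta_0].
$$

Let $\mathcal S=\{\pi/2<\theta<\pi-\theta_0\}$. With $\gamma=\beta(\pi/2-\theta)$, define

$$
I=\tfrac12\omega r^2-rs,\qquad U=r^2(\gamma r-c),
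$$

$$
Q=\omega I-rc+rc_--\tfrac13\omega r^2s_-,\qquad V=\frac Q\mu+U.
$$

Note that $\omega I=(v^2-s^2)/2$, and that $V\to0$ as $x\to0$.

The quantity $I$ is Delaunay's first integral for surfaces of revolution with constant mean curvature. Indeed, for $\beta=0$ and $\dot r=c$, system (3) describes the profile of a pendent drop, which Concus and Finn [9] studied by comparison with Delaunay surfaces.

**Lemma 2.** *Off the cut, $V\ge0$ implies $\dot V\le-V/2$. If moreover the state is in $\mathcal S$ and $r\le s$, then*

$$
\dot V\le-rm^2(1-r/s). \tag{7}
$$

*Proof.* When $g=f$, system (3) gives

$$
\tfrac d{dt}(\omega I)=\mu erv-wv,\qquad \tfrac d{dt}(rc)=cf-sv,
$$

$$
\tfrac d{dt}(\omega r^2s)=\mu er^2s+cw(w+s)-2rsw.
$$

With or without saturation, $\dot U=-erv+r(3\gamma r-2c)g$. For any $\kappa$ we can write $\dot V+\kappa V=R_0+R_1/\mu$, where $R_1$ does not involve $\mu$ and

$$
R_0=r(3\gamma r-2c)g+\kappa U-\tfrac13r^2es_-.
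$$

In each region we find $\kappa\ge1/2$ with $R_0,R_1\le0$. On $c=0$ and $s=0$, the one-sided formulas agree at almost every time.

We need one elementary estimate. If $|\theta|\le\pi/2$ and $\gamma=1+n>1$, then $-\theta\ge2n+2-\pi/2\ge2n+3/7$. Since $c\theta^2\le s^2$ and $(2n+3/7)^2\ge3n+3n^2/2$, it follows that

$$
c\,(n+n^2/2)\le s_-^2/3. \tag{8}
$$

In cases 1–4 we have $g=f$.

*1) $0\le\theta\le\pi/2$.* Take $\kappa=2$. Then $R_1=-1-rc$ and $R_0/r=-2c^2+3\gamma rc-\gamma r^2$. The latter is nonpositive because $0\le\gamma\le\pi/4<8/9$.

*2) $-\pi/2\le\theta\le0$.* Take $\kappa=1$. Then

$$
R_1=-\Big(\frac12-\frac c3\Big)w^2+\Big(1+\frac{c-r}3\Big)sw-1.
$$

Its discriminant in $w$ is nonpositive, because

$$
2-\tfrac43c-s^2(1+c/3)^2=(1-c)^2+\tfrac19c^2(c^2+6c-1)\ge0.
$$

Since $e\ge|s|$, we also have

$$
\frac{R_0}r\le-2c^2+(1+3\gamma)rc-2\gamma r^2-\frac{rs^2}3\le r\Big[c(1+3\gamma-4\sqrt\gamma)-\frac{s^2}3\Big]. \tag{9}
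$$

The last bracket is nonpositive for $1/9\le\gamma\le1$. For $\gamma=1+n>1$, use $1+3\gamma-4\sqrt\gamma\le n+n^2/2$ and (8). For $\gamma<1/9$, the middle expression in (9) is at most $-r(5c^2-4c+1)/3<0$.

*3) $\theta\le-\pi/2$.* Take $\kappa=1$. Since $c\le0<\gamma$, we have $R_0/r\le-2c^2+(1+3\gamma)rc-2\gamma r^2\le0$. Moreover,

$$
R_1=-\tfrac12(w-2s)^2-2m^2-\tfrac13\big[mw^2+(m+r)sw\big],
$$

where the bracket is present only for $s<0$. If $sw\ge0$, then $R_1\le0$ directly. Otherwise use $(w-2s)^2\ge8|sw|$ and $m+r\le2$.

*4) The region $\mathcal S$.* Put $\tau=\theta-\pi/2$ and $\rho=\beta r\tau/m$, so that $m=\sin\tau$ and $U=r^2m(1-\rho)$. Here $\beta r\le\min\{1/2,\cos\tau\}$, which gives

$$
\rho\le\tfrac12+\tfrac m8. \tag{10}
$$

For $\tau\le\pi/3$, this follows from the convexity of $(\arcsin m)/m$ by checking $m=0$ and $m=\sqrt3/2$. For $\tau\ge\pi/3$, it follows from $\rho\le\tau\cot\tau\le\pi/\sqrt{27}$.

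Take $\kappa=1-m/2$. Since $Q\ge s(v-s)$,

$$
R_1=-\tfrac12(v-s)^2-2m^2-\tfrac m2Q\le\tfrac18m^2s^2-2m^2\le0.
$$

By $m+r\ge r(1+m)$ and (10),

$$
-\frac{R_0}{rm}=(2-3\rho)(m+r)-\kappa r(1-\rho)\ge r\Big[1+\frac52m-\rho\Big(2+\frac72m\Big)\Big]\ge0.
$$

If $r\le s$, then $\tau\le\tan\tau$ gives $\rho\le r/(2s)\le1/2$. Hence $-R_0/(rm)\ge(2-3\rho)m\ge(1-r/s)m$, which proves (7).

*5) Saturation.* Here $g=0$ and $r<c$. Put $k=1$ for $s\ge0$ and $k=1-r/3$ for $s<0$. Then $Q=w^2/2-ksw-rc$.

Take $\kappa=kc/r\ge2/3$. By (8), $R_0\le r^2[c(\gamma-1)_+-s_-^2/3]\le0$. Differentiating $Q$ at fixed $r$ gives

$$
rR_1=-\tfrac12kc\,w^2+\big(r+kc(1-k)\big)sw-r(s^2+kc^2).
$$

The discriminant is at most $k^2r^2[s^2(1/k+c/3)^2-2]$. It is negative, because $|s|/k\le|s|/(1-c/3)\le3/\sqrt8$ and $|s|c/3\le1/6$. ∎

### C. The Exclusion of Persistent Pole Slips

Put $y=\omega-2\beta$, so that $I=yr^2/2+re$. On the cut, $\dot e=my-\beta r$.

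A crossing of the cut with $\dot e<0$ lowers $V$ by $2\pi\beta r^3$. A crossing in the other direction raises $V$ by the same amount, and this is the obstacle to using Lemma 2. Let $\Sigma$ be the set of states on the cut with $r>0$ and $\dot e\ge0$. On $\Sigma$ we have $y>0$.

In $\mathcal S$, write

$$
V=\frac{\omega I}\mu+P,\qquad P=U+\frac{2rm}\mu,\qquad V_c(r):=P\big(r,\pi-\theta_0(r)\big).
$$

We use three facts.

- We have $0<P<V_c(r)$ in $\mathcal S$, because $P$ increases with $\theta$ and vanishes at $\theta=\pi/2$.
- The function $V_c(r)$ is increasing and $V_c(r)/r^2$ is decreasing. Indeed, on the cut $U_\theta=0$, $U_r=rm(2-3\rho)>0$ and $\partial_r(U/r^2)=\gamma<0$. Also $rm$ increases and $m/r$ decreases along the cut.
- At a point of $\Sigma$, the limit of $V$ from either side is at least $V_c(r)$, because $\omega I>0$ there.

**Lemma 3 (Decreasing slip currents).** *Suppose a solution lies in $\Sigma$ at times $t_0<t_1$ and avoids $\Sigma\cup\{x=0\}$ in between. Then $r(t_1)<r(t_0)$.*

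*Proof.* Put $r_0=r(t_0)$ and suppose that $r(t_1)\ge r_0$. Lemma 2 and the facts above give

$$
V>V_c(r_0)\quad\text{on }(t_0,t_1). \tag{11}
$$

*Step 1: the rotation slows down.* While $y>0$, the ratio $J=I/y$ satisfies

$$
\dot J=-\frac{\mu re^2}{y^2}-\frac{(c-g)v}{y}.
$$

Here $c-g\ge r$ and $rv=I+\omega r^2/2$, so $\dot J<0$ whenever $J>0$. On the cut, $J=r^2/2$. Since $r(t_1)\ge r_0$, the function $y$ must have a first zero $t_2\in(t_0,t_1)$. Moreover,

$$
T:=\tfrac12r_0^2y-I=r\eta-\tfrac12y(r^2-r_0^2)>0\quad\text{on }(t_0,t_2).
$$

In particular, $e(t_2)\le0$. The state at $t_2$ is not on the cut. Otherwise $\dot y=0$ and $\ddot y=-\mu\beta r<0$, which would make $y$ negative just before $t_2$.

*Step 2: a barrier must be crossed.* Let $\mathcal R=\mathcal S\cap\{r>r_0\}$. Consider a state off the cut with $e\le0$ and $0\le\omega\le2\beta$, so that $\omega I\le0$. If $c\ge0$, then $\gamma r\le c$ and $V\le0$. If $c<0$, then $V\le V_c(r)$. By (11), any such state on our solution lies in $\mathcal R$.

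This applies at $t_2$. Afterwards $\omega$ decreases while the state is in $\mathcal R$. The cut cannot be reached from $\mathcal R$ with $y\le0$, since $\dot e<0$ there. Hence the state stays in $\mathcal R$ up to and including a time $t_3<t_1$ with $\omega(t_3)=0$.

Let $t_4<t_2$ be the last entrance time into $\mathcal R$ before $t_2$. Since $r$ decreases in $\mathcal S$, we have $r(t_4)>r_0$. Thus $t_4>t_0$ and $T(t_4)>0$. This excludes the cut, so $\theta(t_4)=\pi/2$. Define

$$
\ell=\frac{r_0^2}{r^2},\qquad d=1-\ell,\qquad N=d^2P-\frac{\omega T}\mu.
$$

Then $N(t_4)<0<N(t_3)$. At the first zero of $N$ after $t_4$, the state is in $\mathcal R$, $\omega>0$ and $\dot N\ge0$.

*Step 3: the barrier cannot be crossed.* We work at that zero. Put $\xi=T/(r\eta)>0$, so that $ryd=2\eta(1-\xi)$. Differentiate

$$
N=d^2\Big(V-\frac{r_0^2\omega y}{2\mu}\Big)-(1-d^2)\frac{\omega T}\mu,
$$

using $\dot\omega=-\mu\eta$, $\dot d=2\ell f/r$ and $\dot T=\mu\eta r^2d/2+rv$. The result is

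$$
\dot N=d^2\dot V+r\eta^2\ell(2\xi-\ell)-\beta r^2\eta\ell d+\frac{4d\ell fP}{r}-\ell(1+d)\frac{\omega rv}\mu. \tag{12}
$$

By (11), $V>\ell V_c(r)>\ell P$. Since $\omega rv\ge\omega I=\mu(V-P)$, we get $-\omega rv/\mu\le dP$. The last two terms of (12) therefore sum to at most $-2d\ell P(2m+r)/r$.

Next we bound $\xi$. From $I=r\eta(\ell-\xi)/d$ and $N=0$ we obtain $V=\ell P(1+d/\xi)$. Thus $V>\ell V_c(r)$ gives

$$
\xi<\frac{dP}{V_c(r)-P}.
$$

Put

$$
K=1+\frac2{\mu r},\qquad h=\frac P{r^2K},\qquad D=\int_\theta^{\pi-\theta_0}(\sin t-\beta r)\,dt.
$$

Then $0<h\le m$, $P\ge r^2h$ and $V_c(r)-P\ge r^2KD$. Hence $\xi<dh/D$.

Furthermore, $\eta^2\le(1+m)D$. Indeed, $D-\eta^2/(1+m)$ vanishes on the cut and has $\theta$-derivative $\eta s(\eta-s)/(1+m)^2\le0$. Substituting these bounds into (12) gives

$$
\dot N/r<d^2\dot V/r-\ell^2\eta^2+2d\ell h(1-m-r).
$$

Note that $1-m\le s$. If $r\ge s$, the right side is negative. If $r<s$, then $\eta^2\ge(s-r/2)^2\ge s(s-r)$, and therefore

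$$
2d\ell h(1-m-r)\le2d\ell m\eta\sqrt{1-r/s}\le\ell^2\eta^2+d^2m^2(1-r/s).
$$

By (7), we again have $\dot N<0$. This contradicts Step 2. ∎

**Lemma 4.** *An entire solution meets neither the cut nor $\{x=0\}$. Whenever $c<0$, it satisfies*

$$
s^2\ge4rm+2\mu U,\qquad U>0. \tag{13}
$$

*Proof.* Let $\mathcal K$ be the closure of its orbit. Through each point of $\mathcal K$ passes an entire solution contained in $\mathcal K$.

Suppose that $\mathcal K$ meets $\Sigma$. The set $\Sigma\cup\{x=0\}$ is closed, so some point of $\mathcal K\cap\Sigma$ has maximal $r$. Take an entire solution in $\mathcal K$ through this point at time $0$. Since $\dot r<0$ on the cut, maximality prevents earlier visits to $\Sigma$ from accumulating at time $0$.

By Lemma 3 and maximality, the last earlier visit to $\Sigma\cup\{x=0\}$, if there is one, has $x=0$ and hence $V=0$. If there is none, the bounded function $V_+$ decays exponentially on all of $(-\infty,0)$, so it vanishes. In both cases $V\le0$ just before time $0$. This contradicts $V_c>0$.

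Thus $\mathcal K$ avoids $\Sigma$, and the same decay argument gives $V\le0$ at all times. For $c<0$ we have $Q\ge2rm-s^2/2$ and $U>0$, which proves (13).

Inequality (13) fails on the cut. It also fails just before a zero of $x$, where $s=O(r)$ and $m\to1$. ∎

### D. Convergence

We add a weighted kinetic energy of the current to the usual PLL energy function (see [5], [6]):

$$
W=\frac{v^2+g^2+(\omega-\beta)^2}{2\mu}-(1+r^2)(c+\beta r\theta)+G(r),
$$

where $G'(r)=2r^2+\beta(1+3r^2)\theta_0(r)$. The case $\beta=0$ is now included.

**Lemma 5.** *Along an entire solution, $W(t')-W(t)\le-\mu^{-1}\int_t^{t'}v^2$ for all $t<t'$ at which $x\ne0$.*

*Proof.* An entire solution has $f\ge0$ whenever $r=\bar r$, and it leaves the limit only with $f=0$. Summing over the intervals on which $r<\bar r$ gives $g^2(t')-g^2(t)\le\int_t^{t'}2g\dot f$, as long as $x\ne0$. Also

$$
v\dot v+g\dot f=\mu erv-\frac{c-g}rv^2-g^2,\qquad c-g\ge r.
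$$

Therefore, in integrated form,

$$
\dot W\le-\frac{v^2}\mu-F,\qquad F=\frac{e^2}r+2rg^2+\frac{g^2}\mu+\beta(1+3r^2)(\theta-\theta_0)g.
$$

If $\beta=0$, then $W$ needs no cut and $F\ge0$. At a zero of $x$, the quantity $v^2+g^2=|E|^2$ is continuous and $c$ jumps from $-1$ to $1$. So $W$ drops there, and the lemma follows.

Let $\beta>0$. By Lemma 4, it remains to prove $F\ge0$ under (13). We may assume $g=f$ and $(\theta-\theta_0)f<0$. Since $e^2/r+2rf^2\ge2\sqrt2|ef|$, a sufficient condition is

$$
\tfrac12(1+3r^2)|\theta-\theta_0|\le2\sqrt2\,|e|. \tag{14}
$$

*1) $f>0$ and $\theta<\theta_0$.* Here $|\theta|<\pi/2$ and $c>r$. Concavity of the cosine gives $|e|\ge\frac12(r+\sqrt3/2)|\theta-\theta_0|$. This implies (14) for $0\le r\le1$.

*2) $f<0$ and $\theta_0<\theta\le1$.* Concavity of the sine and $\theta_0\le\pi/6$ give

$$
\frac{|e|}{\theta-\theta_0}\ge\frac{\sin1-1/2}{1-\pi/6}>\frac1{\sqrt2}.
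$$

Again (14) holds.

In the remaining cases $f<0$ and $\theta\ge1\ge r$. Put $a=r(r-c)>0$. We have $\eta\ge s-r/2$ and $\beta(\theta-\theta_0)\le\beta(\theta-\beta r)\le\frac12(\theta-r/2)$. Hence

$$
\frac F{|f|}\ge\frac{\eta^2}a+2a+\frac{|f|}\mu-\frac12(1+3r^2)\Big(\theta-\frac r2\Big). \tag{15}
$$

*3) $1\le\theta\le2\pi/3$.* Use $\eta^2/a\ge\frac43\eta-\frac49a$. For $\theta\ge\pi/2$, also use $|f|/\mu\ge2rU$, which follows from (13). Then $F/|f|\ge\Delta$, where

$$
\Delta=\frac43s-\frac\theta2-\Big(\frac5{12}+\frac{14}9c\Big)r+\Big(\frac{14}9-\frac32\theta\Big)r^2+\frac34r^3+\mathbf 1_{\theta\ge\pi/2}\,r^3\Big(2m-r\Big(\theta-\frac\pi2\Big)\Big).
$$

For fixed $r\le1$, this function is concave in $\theta$ on each of $[1,\pi/2]$ and $[\pi/2,2\pi/3]$. At the three endpoints,

$$
\begin{aligned}
\Delta|_{\theta=1}&\ge0.62-1.26r+0.05r^2+0.75r^3,\\
\Delta|_{\theta=\pi/2}&\ge0.54-0.42r-0.81r^2+0.75r^3,\\
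\Delta|_{\theta=2\pi/3}&\ge0.1+r\,(0.36-1.59r+1.75r^2-0.53r^3).
\end{aligned}
$$

On $[0,1]$, the three cubics have their minima at $r\approx0.726$, $0.922$ and $0.641$. These minima exceed $0.01$, $0.05$ and $-0.08$, respectively. Thus $\Delta>0$.

*4) $\theta\ge2\pi/3$.* Here $m\ge1/2$, so (13) gives $rm\le s^2/4$ and $r\le s^2/2\le3/8$. It follows that

$$
\tfrac73r^2\le a\le\tfrac7{16}s^2,\qquad \eta^2\ge s^2(1-s/2).
$$

With $\theta\le\pi-s$, inequality (15) yields

$$
\frac F{|f|}\ge\frac{16}7\Big(1-\frac s2\Big)-\frac{\pi-s}2-\Big(\frac{3\pi}2-\frac{14}3\Big)r^2>0.
$$

This completes the proof of the lemma. ∎

*Proof of Proposition III.1.* First consider an entire solution with $v\equiv0$. It has no zero of $x$, since before such a zero we would have $c=-1$, and $r$ would be unbounded backward in time. So $\theta$ is constant. The scalar equation $\dot r=g$ then forces $r\equiv\min\{c,\bar r\}$. Hence $\omega=s/r$ is constant, and the solution is the equilibrium.

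Now take any entire solution. Since $W$ is bounded, Lemma 5 gives $\int_{\mathbb R}v^2<\infty$. Every limit of its time shifts toward $\pm\infty$ therefore has $v\equiv0$. So the solution tends to the equilibrium in both time directions.

Because $W$ is monotone, $g^2$ has a limit in each direction. These limits are zero, since $f$ converges, $\dot r=g\in\{0,f\}$ and $r$ is bounded. Thus $W(-\infty)=W(+\infty)$, and Lemma 5 gives $v\equiv0$. The equilibrium is therefore the only entire solution.

By Lemma 1, every solution is bounded forward in time. Each of its limit points lies on an entire solution, so it converges to the equilibrium.

Finally, suppose the equilibrium is not Lyapunov stable. Then, for some $\delta>0$, solutions starting arbitrarily close to it reach distance $\delta$. Shift each so that this first happens at time $0$. A subsequence converges to a solution that stays within distance $\delta$ in the past and is at distance $\delta$ at time $0$. If its starting time is finite, it starts at the equilibrium, and we extend it backward as a constant. By Lemma 1 it is a nonconstant entire solution, which is a contradiction. ∎
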